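\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\pr}{{\rm pr}}
\newcommand{\bE}{{\rm E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{{\rm Re}\,}

\begin{document}

\title{Domain Adaptation with Unknown Shared Kernels:\\ A Fourth-Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training and test populations often consist of the same unrecorded subgroups in different proportions, so that neither label shift nor covariate shift holds. This article treats subgroups that are Gaussian kernels with unknown centers and a known common covariance. Recovering such kernels can take a sample size exponential in their number. We show that adaptation does not require recovering them. If an oracle that knows the kernels can estimate the labeled test distribution to some accuracy from $M$ unlabeled observations, then a simple procedure attains that accuracy, up to a constant factor and a term of order $M^{-1/2}$, from about $M^4$ training and $M$ test observations. The remaining factors are polynomial in the dimension, the number of classes and the inverse of the smallest subgroup weight. No separation, proxy variables or additional domains are needed, and the procedure supplies resampling weights for bagging any classifier. The exponent four is optimal, even with unlimited test data. If the covariance is unknown, no finite exponent suffices. The main tool is a dimension-free inequality for partial deconvolution of Gaussian mixtures.
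\end{abstract}

\section{Introduction}

A class label is usually a coarse description of an individual. Patients with the same diagnosis, for instance, fall into subtypes that nobody records. When a classifier is moved to a new hospital, the mix of subtypes changes, and with it change both the class proportions and the distribution of the features within each class. One would like to correct for this using only labeled data from the first hospital and unlabeled data from the second.

The two standard models of domain adaptation exclude this situation. (1) {\em Covariate shift} fixes the law of $Y\mid X$ \citep{shimodaira}. (2) {\em Label shift} fixes the law of $X\mid Y$ \citep{saerens,lipton}. A change in the weights of hidden subgroups is called source component shift \citep{storkey} or latent subgroup shift. Existing guarantees use proxy variables together with concept labels or several training domains \citep{alabdulmohsin,tsai}, or expansion conditions on the subgroups \citep{cai}. \citet{sohoni} estimate subgroup memberships in a Gaussian mixture and obtain a root-$n$ rate for the worst-subgroup risk at a fixed mixture with distinct components. \citet{liu} introduced domain adaptive bagging for label shift. As the first direction for further work, they proposed building all feature densities from one collection of kernels whose weights may change freely between domains.

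The difficulty with that proposal is that the kernels are unknown. Learning the centers of $k$ Gaussian kernels can require a sample size exponential in $k$ \citep{moitra,wu}. Even splitting an unlabeled Gaussian mixture into two groups of kernels with disjoint supports takes superpolynomially many observations \citep{aragam}. Two mixtures can therefore fit the training data equally well and have no kernel in common, and it is not clear that reweighting one of them says anything about reweighting the other.

The goal of this article is to determine the cost of not knowing the kernels. We compare, separately for each mixture, with an oracle that is given the entire training model and $M$ test observations. Corollary~\ref{cor:main} matches the oracle with a training sample of order $M^4$, up to a logarithm and factors polynomial in the size of the model. Theorem~\ref{thm:lower} shows that $M^{4-\beta}$ is not enough for any $\beta>0$. The key idea is that a near-optimal correction depends on the kernels only through the joint law of two observations from the same subgroup. Such pairs are never observed, but we show that an error $\varepsilon$ in the training distribution causes an error of order only $\varepsilon^{1/2}$ in their law, in every dimension. Matching the oracle requires the law of a pair to accuracy $M^{-1}$. This calls for the training distribution to accuracy $M^{-2}$, and hence for $M^4$ observations.

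\section{Domain Adaptive Bagging with Shared Kernels}

\subsection{Notation and Preliminaries}

Features take values in $\RR^d$ and labels in $\{1,\dots,L\}$. Integrals over $(x,y)$ include a sum over $y$, and $|\cdot|$ is the Euclidean norm. The known kernel covariance is reduced to the identity by a linear map, and $\phi$ denotes the $N(0,I)$ density.

A {\em model} is a list $G=(a_j,\theta_j,\pi_j)_{j\le J}$. Subgroup $j$ has training weight $a_j$, feature density $\phi_j=\phi(\cdot-\theta_j)$ and label distribution $\pi_j$. The joint densities in the training and test populations are
\begin{equation}\label{eq:model}
p(x,y)=\sum_j a_j\,\phi_j(x)\pi_j(y),\qquad q(x,y)=\sum_j a_jw_j\,\phi_j(x)\pi_j(y),
\end{equation}
with feature marginals $f$ and $f_{te}$. The unknown shift $w$ belongs to
$$
\cW_G(\rho)=\Big\{w\ge0:\ \sum_j a_jw_j=1,\ \sum_j a_j(w_j-1)^2\le\rho^2\Big\}.
$$
Let $\cG_k$ be the set of models with $a_j\ge1/k$ for every $j$. Such a model has at most $k$ subgroups, and every shift satisfies $w_j\le k$ and lies in $\cW_G(k^{1/2})$. The centers are unrestricted, and may be arbitrarily close or equal. Taking each $\pi_j$ to be a point mass gives classes that are mixtures of kernels with freely changing weights. Label shift is the further special case in which $w$ is constant within classes.

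We observe a training sample $\cD_{tr}$ of size $n$ from $p$ and an independent unlabeled sample $\cD_{te}=(X_1^{te},\dots,X_m^{te})$ from $f_{te}$. For a nonempty class $\Psi$ of measurable functions $\psi(x,y)$ with $|\psi|\le1$, the error of an estimate $\widehat q$ is
$$
\|\widehat q-q\|_\Psi=\sup_{\psi\in\Psi}\Big|\int\psi\,(\widehat q-q)\Big|.
$$
Suitable choices of $\Psi$ give the error in the test class proportions, or in the test error rates of a family of classifiers. The largest class gives the $L^1$ norm $\|\cdot\|_1$.

Some models make adaptation hard, or $q$ unidentifiable, even when $G$ is known. The natural benchmark is therefore the {\em oracle risk}
\begin{equation}\label{eq:oracle}
\cR_G(M,\rho;\Psi)=\inf_{\widetilde q}\ \sup_{w\in\cW_G(\rho)}\bE\|\widetilde q-q\|_\Psi ,
\end{equation}
where $\widetilde q$ may use $G$ itself and $M$ independent draws from $f_{te}$. It is nondecreasing in $\rho$. We omit $\Psi$ for the $L^1$ norm.

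\subsection{Methodology}

We fit a mixture to the training data and apply a regularized label shift correction to the fitted components, as though they were classes. The fitted components need not resemble the true ones. Quantities computed from the fitted model carry a hat. The resampling step uses a second, independent training sample $\cD_{tr}'$ of size $n'$.

\medskip
\noindent{\bf Algorithm 1.} The inputs are the data and positive integers $k,M,N,B$.
\begin{enumerate}
\item Fit a model $\widehat G\in\cG_k$ to $\cD_{tr}$.
\item Let $r_j(x)=\widehat a_j\widehat\phi_j(x)/\widehat f(x)$. Compute $\bar r_j=m^{-1}\sum_{i=1}^m r_j(X_i^{te})$ and $\Gamma_{ij}=\int r_i\widehat\phi_j$.
\item Set
\begin{equation}\label{eq:est}
\widehat b=\widehat a+(\Gamma+M^{-1}I)^{-1}(\bar r-\widehat a),\qquad
\widehat q(x,y)=\sum_j\widehat b_j\,\widehat\phi_j(x)\widehat\pi_j(y).
\end{equation}
\item Let $v=\min\{k,\max(0,\widehat q/\widehat p)\}$, with $0/0=0$. For $b=1,\dots,B$, scan $\cD_{tr}'$ in random order, accept each $(x,y)$ with probability $v(x,y)/k$, and train a base classifier $C_b$ on the first $N$ accepted points. If fewer than $N$ are accepted, set $C_b\equiv1$.
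\item Return the plurality vote $C^{DA}$ of $C_1,\dots,C_B$.
\end{enumerate}

The matrix in (\ref{eq:est}) is always invertible, and $\widehat q$ is allowed to take negative values. The individual steps are familiar. Step 3 is a regularized confusion matrix estimator in the spirit of \citet{lipton} and \citet{azizzadenesheli}, and steps 4 and 5 are the rejection sampling ensemble of \citet{zadrozny}. What has to be proved is that step 3 remains correct when it is applied to the wrong subgroups.

\section{Theoretical Results}

\subsection{Stability of the law of two replicates}

We start with an inequality that removes half of the noise variance from a signed Gaussian mixture.

\begin{Lemma}\label{le:deconv}
Let $\theta_1,\dots,\theta_K\in\RR^d$ and $\mu_1,\dots,\mu_K\in\RR$. Let $\phi_i$ and $\gamma_i$ be the densities of $N(\theta_i,I)$ and $N(\theta_i,I/2)$. Then
$$
\int\frac{(\sum_i\mu_i\gamma_i)^2}{\max_i\gamma_i}\ \le\ K^{5/2}\Big(\sum_i|\mu_i|\Big)\Big\|\sum_i\mu_i\phi_i\Big\|_1 .
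$$
\end{Lemma}

In a fixed dimension, H\"older stability of this kind is classical for the backward heat equation \citep{payne}, and polynomial rates for partial deconvolution are known \citep{kim}. The usual Fourier argument loses a factor exponential in $d$. The dimension-free moment comparisons of \citet{doss} have constants at least exponential in $K$ and assume bounded centers. Lemma~\ref{le:deconv} is polynomial in $K$ and does not depend on $d$ or on the centers.

Define the {\em replicate density} of a model by
$$
p^{(2)}(x,y,x')=\sum_j a_j\,\phi_j(x)\pi_j(y)\phi_j(x').
$$
It describes a labeled observation together with a second feature vector from the same subgroup.

\begin{Theorem}\label{thm:twin}
Let $G,\widehat G\in\cG_k$ and $\varepsilon=\|p-\widehat p\|_1$. Then $D=p^{(2)}-\widehat p^{(2)}$ satisfies $\|D\|_1\le5k^{7/4}\varepsilon^{1/2}$. Moreover, let $\eta=4k^{9/4}\varepsilon^{1/2}$ and $\|g\|_*^2=\int g^2(f+\widehat f)$. For every bounded $g$ and every $|\psi|\le1$,
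\begin{equation}\label{eq:twin}
\Big|\int\psi(x,y)g(x')D\Big|\le\eta\|g\|_*,\qquad \Big|\int g(x)g(x')D\Big|\le\eta\|g\|_*^2 .
\end{equation}
\end{Theorem}

\subsection{Estimation of the test distribution}

In Theorem~\ref{thm:oracle}, we show that any mixture that fits the training density well can stand in for the true one.

\begin{Theorem}\label{thm:oracle}
Let $G,\widehat G\in\cG_k$ be fixed, and suppose that
\begin{equation}\label{eq:cond}
\|\widehat p-p\|_1\le2^{-10}k^{-9/2}M^{-2},\qquad m\ge k^2M .
\end{equation}
Then for every $\rho\ge0$, every $w\in\cW_G(\rho)$ and every $\Psi$, the estimator (\ref{eq:est}) satisfies
$$
\bE\|\widehat q-q\|_\Psi\le(1+\rho)\big\{13\,\cR_G(M,1;\Psi)+5M^{-1/2}\big\}.
$$
\end{Theorem}

The right side is the oracle risk of the true model, with no supremum over models. The estimator depends on neither $\rho$ nor $\Psi$. The fit may have more components than the truth, since $\cG_k$ increases with $k$. Combining the theorem with a standard density estimator gives the upper half of the fourth-power law.

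\begin{Corollary}\label{cor:main}
There are an absolute constant $C_0$ and a choice of the fit in step 1 with the following property. If
\begin{equation}\label{eq:n}
n\ge C_0\,k^{10}(d+L)\,M^4\log(2kdM),\qquad m\ge k^2M,
\end{equation}
then for all $G\in\cG_k$, $\rho\ge0$, $w\in\cW_G(\rho)$ and $\Psi$,
\begin{equation}\label{eq:main}
\bE\|\widehat q-q\|_\Psi\le(1+\rho)\big\{13\,\cR_G(M,1;\Psi)+6M^{-1/2}\big\}.
\end{equation}
If in addition
\begin{equation}\label{eq:Lambda}
\Big\|\sum_ju_j\phi_j(x)\pi_j(y)\Big\|_1\le\Lambda\Big\|\sum_ju_j\phi_j\Big\|_1\quad\text{for all real vectors }u,
\end{equation}
then $\bE\|\widehat q-q\|_1\le5(1+\rho)\Lambda M^{-1/2}$.
\end{Corollary}

For an example, suppose that there are two classes, whose centers lie in the hyperplanes $\langle e,\theta\rangle=0$ and $\langle e,\theta\rangle=1$ for an unknown unit vector $e$. The classes may overlap heavily, and the centers within each hyperplane are arbitrary. Write $t=\langle e,x\rangle$, and let $z$ denote the remaining coordinates. Any signed mixture has the form $\phi(t)h_1(z)+\phi(t-1)h_2(z)$, and each $h_y$ is recovered by integrating it against a bounded function of $t$. Hence (\ref{eq:Lambda}) holds with an absolute constant. In this example the labeled test distribution can be learned under every shift from polynomially many observations, although the kernels in general cannot.

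\subsection{Prediction error of the ensemble}

The excess risk of a classifier $C$ under a joint density $q'$ is
$$
\cE(C;q')=\int\Big\{\max_yq'(x,y)-q'(x,C(x))\Big\}dx .
$$
Let $\cE_N(q')$ be the expected excess risk of the base classifier when it is trained on $N$ independent observations from $q'$ and tested on the same $q'$. Let $q^\dagger=vp/\int vp$, or $q^\dagger=p$ if the integral vanishes.

\begin{Theorem}\label{thm:bag}
Under the conditions of Theorem~\ref{thm:oracle}, put $\delta=(1+\rho)\{26\,\cR_G(M,1)+11M^{-1/2}\}$. Given $\cD_{te}$, each completed bag is an independent and identically distributed sample from $q^\dagger$, and $\bE\|q^\dagger-q\|_1\le\delta$. If $n'\ge4kN$, then for every base classifier and every $B$,
$$
\bE\,\cE(C^{DA};q)\le L\big\{\bE\,\cE_N(q^\dagger)+e^{-N/4}\big\}+\delta .
$$
\end{Theorem}

The term $\cE_N(q^\dagger)$ involves no shift, so existing results on the base classifier apply to it. For $L=2$, the voting step is the one used by \citet{cannings} and \citet{liu}.

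\section{Limits of Adaptation with Unknown Kernels}

In this section, we show that neither the fourth power nor the knowledge of the covariance can be dispensed with. Both constructions have $d=L=2$ and labels that are determined by the subgroup.

\begin{Theorem}\label{thm:lower}
For every $\beta\in(0,1)$ there is $c>0$ such that, for all large $M$, there are models $G_1,G_2\in\cG_k$ with $k=O\{(\log M)^{3/2}\}$ and shifts $w^{(i)}\in\cW_{G_i}(\sqrt5)$ with the following properties.
\begin{enumerate}
\item[(a)] The oracle succeeds under every shift: $\cR_{G_i}(M,\infty)\le M^{-c}$ for $i=1,2$.
\item[(b)] Let $n\le M^{4-\beta}$, and let $m$ be arbitrary. Every classifier computed from $(\cD_{tr},\cD_{te})$ has expected excess risk at least $1/3$ under one of the pairs $(G_i,w^{(i)})$. Every estimator of $q$ has expected $L^1$ error at least $2/3$ under one of them.
\end{enumerate}
\end{Theorem}

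Since $k$ is polylogarithmic in $M$, the exponent in (\ref{eq:n}) cannot be lowered, whatever powers of $k$ are allowed in (\ref{eq:n}) and (\ref{eq:main}). For these models the transition is abrupt. The error is bounded away from zero at $n=M^{4-\beta}$, and by Corollary~\ref{cor:main} it is polynomially small at $n=M^4(\log M)^{O(1)}$.

\begin{Theorem}\label{thm:cov}
For every positive integer $A$ there is $k$ such that the following holds for all large $M$. There are two models $G_1,G_2$ with weights at least $1/k$, in which all kernels of $G_i$ have the same diagonal covariance $\Sigma_i$, with $I\preceq\Sigma_i\preceq2I$. Their oracle risks satisfy $\cR_{G_i}(M,\infty)=O(M^{-1/4})$, with a constant depending on $A$. For suitable $w^{(i)}\in\cW_{G_i}(\sqrt5)$, the conclusions of Theorem~\ref{thm:lower}(b) hold whenever $n+m\le M^A$.
\end{Theorem}

Thus, when the common covariance is unknown, no sample size polynomial in $k$ and $M$ matches the oracle.

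\section{Discussion}

For Gaussian kernels with known covariance, the cost of hiding the subgroups from the analyst is a fourth power in the sample size, and it is paid in training data. The results also justify reweighting the clusters of a fitted mixture when those clusters have no scientific meaning. The fit has to be accurate as a density, and the correction has to be regularized. By (\ref{eq:cond}), a ridge parameter proportional to the square root of the fitting error is sufficient.

The guarantees concern sample size, and we report no numerical experiments. The fit used to prove Corollary~\ref{cor:main} searches an exponentially large set, although Theorem~\ref{thm:oracle} applies to the output of any algorithm that meets (\ref{eq:cond}). The powers of $k$ have not been optimized. The comparison with the oracle is for the losses $\|\cdot\|_\Psi$. The $L^1$ loss controls the classification error, but an oracle interested only in classification may do better than this bound on particular models.

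Two questions remain open. The first is whether the exponent is still four without a lower bound on the subgroup weights. The second is what the exponent is for other kernels. The proof of Theorem~\ref{thm:oracle} uses the Gaussian form only through (\ref{eq:twin}), so an upper bound for another family would follow from a stability inequality for its replicate density.

\appendix
\section{Appendix: Main Proofs}

Throughout, $Z$ is a standard normal vector, independent of all other variables.

\subsection{Proof of Lemma~\ref{le:deconv}}

We first bound the value of an exponential sum by a local average. The use of translation invariance for this purpose comes from the Nikolskii-type inequalities of \citet{borwein}.

\begin{Lemma}\label{le:nik}
Let $F(x)=\sum_{i=1}^Kc_i\exp(z_i^\top x)$, with $c_i\in\mathbb C$ and $z_i\in\mathbb C^d$. For $s\in\{1,2\}$, $\sigma\ge0$ and $x\in\RR^d$,
$$
|F(x)|^s\le K\,\bE|F(x+\sigma Z)|^s .
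$$
\end{Lemma}

\begin{proof}
The span $V$ of the exponentials is translation invariant and has dimension at most $K$. We may assume that $x=0$ and $\sigma>0$. Let $W,W'$ be independent $N(0,\sigma^2I/2)$ vectors, and give $V$ the norm $\|h\|=(\bE|h(W)|^s)^{1/s}$. Put
$$
\tau(a)=\sup\{|h(a)|^s:h\in V,\ \|h\|=1\}>0 .
$$
There is a basis of unit vectors $e_i$ with $\tau\le\sum_i|e_i|^s$. For $s=2$, take an orthonormal basis. For $s=1$, take unit vectors that maximize the modulus of the determinant; by Cramer's rule, every coordinate of a unit vector then has modulus at most one. Hence $\bE\tau(W')\le K$.

Applying the definition of $\tau(a)$ to $F(\cdot-a)\in V$ gives $|F(0)|^s/\tau(a)\le\bE|F(W-a)|^s$. Average over $a=W'$. Jensen's inequality gives $\bE\{1/\tau(W')\}\ge1/K$, and $W-W'$ has the law of $\sigma Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:deconv}]
Write $\|\mu\|=\sum_i|\mu_i|$, $\varepsilon=\|\sum_i\mu_i\phi_i\|_1$ and
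$$
H=\sum_{j,l}\mu_j\mu_l\exp(-|\theta_j-\theta_l|^2/4).
$$

{\em Step 1: $H\le K^2\varepsilon^2$.} Let $z_{jl}=(\theta_j-\theta_l)/\sqrt2$. The signed density $\sum_{j,l}\mu_j\mu_l\phi_j(x)\phi_l(x')$ has $L^1$ norm $\varepsilon^2$. Its image under $(x,x')\mapsto(x-x')/\sqrt2$ has density $\sum_{j,l}\mu_j\mu_l\phi(\cdot-z_{jl})=F_0\phi$, where
$$
F_0(x)=\sum_{j,l}\mu_j\mu_l\exp(z_{jl}^\top x-|z_{jl}|^2/2).
$$
Taking an image does not increase the $L^1$ norm, so $\bE|F_0(Z)|\le\varepsilon^2$. Since $F_0(0)=H$, the claim follows from Lemma~\ref{le:nik} with $s=1$ and $K^2$ terms.

{\em Step 2: an analytic family.} The closed Voronoi cells $V_i=\{\gamma_i=\max_j\gamma_j\}$ cover $\RR^d$. Fix $i$, and translate the centers so that $\theta_i=0$. For complex $u$, let
$$
F(u,x)=\sum_j\mu_j\exp\{u(\theta_j^\top x-|\theta_j|^2/2)\}.
$$
Then $\sum_j\mu_j\gamma_j=F(2,\cdot)\gamma_i$. With $W\sim N(0,I/2)$, the part of the integral over $V_i$ is
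$$
I_i=\bE\{F(2,W)^2\,1_{V_i}(W)\}.
$$
On $V_i$ we have $\theta_j^\top x-|\theta_j|^2/2\le0$ for all $j$. Therefore
\begin{equation}\label{eq:line0}
|F(u,x)|\le\|\mu\|\qquad(x\in V_i,\ \re u\ge0).
\end{equation}

Now suppose that $\re(1/u)=1$. Then $\alpha=\re u=|u|^2$ lies in $(0,1]$. For $W_u\sim N(0,I/(2\alpha))$,
$$
\bE|F(u,W_u)|^2=\sum_{j,l}\mu_j\mu_l\exp\Big\{\frac{(u\theta_j+\bar u\theta_l)^\top(u\theta_j+\bar u\theta_l)}{4\alpha}-\frac{u|\theta_j|^2+\bar u|\theta_l|^2}{2}\Big\}=H .
$$
Indeed, the coefficient of $|\theta_j|^2$ is $u(u-2\alpha)/(4\alpha)=-|u|^2/(4\alpha)=-1/4$. The same holds for $|\theta_l|^2$, and the coefficient of $\theta_j^\top\theta_l$ is $1/2$. As $\alpha\le1$, we can write $W_u=W+\sigma Z$ in distribution. Lemma~\ref{le:nik} with $s=2$, applied at $x=W$, gives
\begin{equation}\label{eq:line1}
\bE|F(u,W)|^2\le KH\le K^3\varepsilon^2\qquad(\re(1/u)=1).
\end{equation}

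{\em Step 3: interpolation.} For a real function $\xi$ with $\bE\xi(W)^2\le1$, put
$$
\Phi(t)=\bE\{F(1/t,W)1_{V_i}(W)\xi(W)\}.
$$
By (\ref{eq:line0}), $\Phi$ is analytic and bounded by $\|\mu\|$ on $\re t>0$. By (\ref{eq:line1}), $|\Phi|\le K^{3/2}\varepsilon$ on $\re t=1$. Apply Hadamard's three-lines theorem on the strip $t_0\le\re t\le1$ and let $t_0\downarrow0$. This gives $|\Phi(1/2)|^2\le\|\mu\|K^{3/2}\varepsilon$. The supremum of the left side over $\xi$ is $I_i$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:twin}}

\begin{proof}
Pool the kernels of the two models into one list $\phi_1,\dots,\phi_K$, with $K\le2k$. Let $\mu_i^y$ equal $a_j\pi_j(y)$ for a kernel of $G$ and $-\widehat a_j\widehat\pi_j(y)$ for a kernel of $\widehat G$. Then
$$
D(x,y,x')=\sum_i\mu_i^y\phi_i(x)\phi_i(x'),\qquad\sum_y\|\mu^y\|=2,\qquad\sum_y\Big\|\sum_i\mu_i^y\phi_i\Big\|_1=\varepsilon .
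$$
We have $\phi_i(x)\phi_i(x')=\gamma_i\{(x+x')/2\}\chi(x-x')$, where $\chi$ is the $N(0,2I)$ density, and this change of variables has unit Jacobian. Hence
$$
I_y=\iint\frac{D(x,y,x')^2}{\max_i\phi_i(x)\phi_i(x')}\,dx\,dx'
$$
equals the integral in Lemma~\ref{le:deconv} for $\mu^y$. That lemma and the Cauchy--Schwarz inequality over $y$ give
$$
\sum_yI_y^{1/2}\le(2k)^{5/4}(2\varepsilon)^{1/2}.
$$
For any bounded $h$, a second use of the Cauchy--Schwarz inequality gives
$$
\Big|\int hD\Big|\le\sum_yI_y^{1/2}\Big\{\sum_i\iint h(x,y,x')^2\phi_i(x)\phi_i(x')\,dx\,dx'\Big\}^{1/2}.
$$
If $|h|\le1$, the expression in braces is at most $2k$. Since $\sum_i\phi_i\le k(f+\widehat f)$, it is at most $k\|g\|_*^2$ for $h=\psi(x,y)g(x')$, and at most $k^2\|g\|_*^4$ for $h=g(x)g(x')$. The three bounds follow from $2^{9/4}<5$ and $2^{7/4}<4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

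Put $\lambda=1/M$ and $\varepsilon=\|p-\widehat p\|_1$. Let $\langle u,u'\rangle_a=\sum_ja_ju_ju'_j$ and $\|g\|_f^2=\int g^2f$. Define
$$
(Tg)_j=\int g\phi_j,\qquad(S\psi)_j=\int\psi(x,y)\phi_j(x)\pi_j(y).
$$
The adjoint of $T:L^2(f)\to L^2(a)$ is $T^*u=\sum_ju_ja_j\phi_j/f$. For $|\psi|\le1$, consider the ridge criterion
$$
J_\psi(g)=\|S\psi-Tg\|_a^2+\lambda\|g\|_f^2 .
$$
Its minimizer is $g_\psi=T^*c_\psi$, where $c_\psi=(TT^*+\lambda)^{-1}S\psi$. The residual is $S\psi-Tg_\psi=\lambda c_\psi$, so
\begin{equation}\label{eq:omega}
\omega_\psi^2:=J_\psi(g_\psi)=\lambda^2\|c_\psi\|_a^2+\lambda\|T^*c_\psi\|_f^2=\lambda\langle c_\psi,S\psi\rangle_a .
\end{equation}
Let $\Omega=\sup_{\psi\in\Psi}\omega_\psi$. Define $\widehat T,\widehat S,\widehat J_\psi,\widehat g_\psi$ in the same way from $\widehat G$. Each value of $T^*c$ is an average of the entries of $c$, and $\max_j|c_j|\le k^{1/2}\|c\|_a$. Therefore
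\begin{equation}\label{eq:sup}
\|g_\psi\|_\infty\le k^{1/2}/\lambda,\qquad\|\widehat g_\psi\|_\infty\le k^{1/2}/\lambda .
\end{equation}

We first relate $\Omega$ to the oracle. This is an instance of the duality between linear estimators and two-point lower bounds \citep{donoho,polyanskiy}.

\begin{Lemma}\label{le:lecam}
$\Omega\le7\cR_G(M,1;\Psi)+\lambda^{1/2}$.
\end{Lemma}

\begin{proof}
Fix $\psi\in\Psi$ with $\omega_\psi>0$, and let $u=\lambda c_\psi/\omega_\psi$. By (\ref{eq:omega}),
\begin{equation}\label{eq:u}
\|u\|_a\le1,\qquad\|T^*u\|_f\le\lambda^{1/2},\qquad\langle u,S\psi\rangle_a=\omega_\psi .
\end{equation}
The mean $\bar u=\langle u,1\rangle_a=\int(T^*u)f$ satisfies $|\bar u|\le\lambda^{1/2}$. Since $T^*1=1$, the centered vector $z=u-\bar u$ satisfies the first two bounds in (\ref{eq:u}). Also, $\langle z,S\psi\rangle_a\ge\omega_\psi-\lambda^{1/2}$.

The positive and negative parts $z^\pm$ have a common mean $s\le1/2$. Thus $w^\pm=1+z^\pm-s$ belong to $\cW_G(1)$ and are at least $1/2$. Their test marginals satisfy $f^\pm\ge f/2$ and $f^+-f^-=fT^*z$, so
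$$
\int\big(\sqrt{f^+}-\sqrt{f^-}\big)^2\le\int\frac{(fT^*z)^2}{2f}\le\frac1{2M}.
$$
The same integral for the $M$-fold products is at most $1/2$, so their total variation distance is at most $2^{-1/2}$. The two values of $\int\psi q$ differ by $\langle z,S\psi\rangle_a$. Le Cam's two-point bound now gives
$$
\cR_G(M,1;\Psi)\ge\tfrac12(1-2^{-1/2})(\omega_\psi-\lambda^{1/2}),
$$
and $\tfrac12(1-2^{-1/2})>1/7$.
\end{proof}

Next, the minimizer computed from the fitted model is nearly optimal for the true one.

\begin{Lemma}\label{le:transfer}
Under (\ref{eq:cond}), $J_\psi(\widehat g_\psi)\le3\omega_\psi^2+2\lambda$ for every $|\psi|\le1$.
\end{Lemma}

\begin{proof}
For bounded $g$,
$$
J_\psi(g)-J_\psi(0)=\int\{g(x)g(x')-2\psi(x,y)g(x')\}p^{(2)}+\lambda\|g\|_f^2 ,
$$
and the same identity holds with hats. Condition (\ref{eq:cond}) gives $\eta\le\lambda/8$ in Theorem~\ref{thm:twin}. If $\|g\|_\infty\le k^{1/2}/\lambda$, then $|\int g^2(f-\widehat f)|\le\varepsilon k/\lambda^2\le2^{-10}$, and so $\|g\|_*^2\le2\|g\|_f^2+1$. For such $g$, (\ref{eq:twin}) yields
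\begin{align*}
\big|\{J_\psi(g)-J_\psi(0)\}-\{\widehat J_\psi(g)-\widehat J_\psi(0)\}\big|
&\le\eta(\|g\|_*^2+2\|g\|_*)+2^{-10}\lambda\\
&\le\eta(4\|g\|_f^2+3)+2^{-10}\lambda\ \le\ \tfrac12J_\psi(g)+\tfrac12\lambda .
\end{align*}
By (\ref{eq:sup}), this applies to both $g_\psi$ and $\widehat g_\psi$. Since $\widehat J_\psi(\widehat g_\psi)\le\widehat J_\psi(g_\psi)$, we obtain
$$
\tfrac12J_\psi(\widehat g_\psi)-\tfrac12\lambda\le\tfrac32J_\psi(g_\psi)+\tfrac12\lambda ,
$$
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We have $\widehat T^*u=\sum_ju_jr_j$, so the matrix of the positive semidefinite operator $\widehat T\widehat T^*$ is $\Gamma^\top$. In particular, $\Gamma+\lambda I$ is invertible. Since $\int r_j\widehat f=\widehat a_j$, definition (\ref{eq:est}) can be written as
\begin{equation}\label{eq:linear}
\int\psi\widehat q=\int\psi\widehat p+\frac1m\sum_{i=1}^m\widehat g_\psi(X_i^{te})-\int\widehat g_\psi\widehat f .
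\end{equation}
Let $\nu_m(g)=m^{-1}\sum_ig(X_i^{te})-\int gf_{te}$. The identities $\int\psi(q-p)=\langle w-1,S\psi\rangle_a$ and $\int g(f_{te}-f)=\langle w-1,Tg\rangle_a$ give
$$
\int\psi(\widehat q-q)=\Big\{\int\psi(\widehat p-p)+\int\widehat g_\psi(f-\widehat f)\Big\}+\langle w-1,T\widehat g_\psi-S\psi\rangle_a+\nu_m(\widehat g_\psi).
$$
Put $\Omega_1=(3\Omega^2+2\lambda)^{1/2}$. We bound the three terms uniformly over $\psi\in\Psi$.

By (\ref{eq:sup}), the first has modulus at most $\varepsilon(1+k^{1/2}/\lambda)\le\lambda^{1/2}$. By Lemma~\ref{le:transfer}, the second has modulus at most $\rho\Omega_1$. For the third, let $(e_i)$ be an $L^2(f)$-orthonormal basis of the span of the $r_j$, which has dimension at most $k$. Each $\widehat g_\psi$ lies in this span, and $\|\widehat g_\psi\|_f\le\Omega_1\lambda^{-1/2}$ by Lemma~\ref{le:transfer}. As $f_{te}\le kf$,
$$
\bE\sup_{\psi\in\Psi}|\nu_m(\widehat g_\psi)|\le\Omega_1\lambda^{-1/2}\Big\{\sum_i\bE\,\nu_m(e_i)^2\Big\}^{1/2}\le\Omega_1\Big(\frac{k^2}{\lambda m}\Big)^{1/2}\le\Omega_1 .
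$$
Therefore
\begin{equation}\label{eq:final}
\bE\|\widehat q-q\|_\Psi\le(1+\rho)(3\Omega^2+2\lambda)^{1/2}+\lambda^{1/2}.
\end{equation}
Lemma~\ref{le:lecam} completes the proof, because $7\sqrt3<13$ and $\sqrt3+\sqrt2+1<5$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Let $\varepsilon_0=2^{-10}k^{-9/2}M^{-2}$, $\delta_0=1/(4kM^2)$ and $n_0=\lceil2k\log(2k/\delta_0)\rceil$. By Markov's inequality, a training feature lies within $(2d)^{1/2}$ of a given center with probability at least $1/(2k)$. Let $\cG'$ be the set of models in $\cG_k$ all of whose centers lie within that distance of one of the first $n_0$ features. Then $\pr(G\notin\cG')\le\delta_0/2$.

For two models with the same number of subgroups,
$$
\|p-p'\|_1\le\sum_j|a_j-a'_j|+\max_j(|\theta_j-\theta'_j|+\|\pi_j-\pi'_j\|_1).
$$
Volumetric covering bounds therefore give an $(\varepsilon_0/6)$-net $\mathcal N\subset\cG'$ in this $L^1$ distance with
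$$
\log|\mathcal N|=O\{k(d+L)\log(2dn_0/\varepsilon_0)\}.
$$
Choose $\widehat G\in\mathcal N$ from the remaining observations by the minimum distance method. By \citet[Chapter~6]{devroye},
$$
\|\widehat p-p\|_1\le3\min_{G'\in\mathcal N}\|p'-p\|_1+4\Delta ,
$$
where $\Delta$ is the largest deviation of an empirical probability over the at most $|\mathcal N|^2$ sets $\{p'>p''\}$. Under (\ref{eq:n}), Hoeffding's inequality gives $\pr(\Delta>\varepsilon_0/8)\le\delta_0/2$. So (\ref{eq:cond}) holds with probability at least $1-\delta_0$.

On that event, apply Theorem~\ref{thm:oracle} conditionally on $\cD_{tr}$. On its complement, (\ref{eq:sup}) and (\ref{eq:linear}) give $\|\widehat q-q\|_1\le4k^{1/2}M$, which contributes at most $M^{-1/2}$ to the expectation. This proves (\ref{eq:main}).

Under (\ref{eq:Lambda}), the vector $u$ in (\ref{eq:u}) gives $\omega_\psi\le\Lambda\|fT^*u\|_1\le\Lambda\lambda^{1/2}$. Insert this in (\ref{eq:final}) and add the contribution of the exceptional event. The last assertion follows since $\Lambda\ge1$ and $\sqrt5+2<5$.
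\end{proof}

\subsection{Proof of Theorem~\ref{thm:bag}}

\begin{proof}
Condition on $\cD_{te}$. Given their number, the points accepted in one scan are independent draws from $q^\dagger$. Let $\Delta=\|vp-q\|_1$. The function $v\widehat p$ is the pointwise projection of $\widehat q$ onto $[0,k\widehat p]$, and $0\le q\le kp$. Hence $|v\widehat p-q|\le|\widehat q-q|+k|p-\widehat p|$. It follows that
$$
\Delta\le\|\widehat q-q\|_1+2k\|p-\widehat p\|_1,\qquad\|q^\dagger-q\|_1\le2\Delta .
$$
Theorem~\ref{thm:oracle} and (\ref{eq:cond}) give $2\bE\Delta\le\delta$.

Suppose that $\Delta\le1/2$. The acceptance probability is then at least $1/(2k)$, so the number of accepted points is binomial with mean at least $2N$. It is smaller than $N$ with probability at most $e^{-N/4}$. At each $x$, the winning label receives at least $B/L$ votes, so
$$
\cE(C^{DA};q^\dagger)\le\frac LB\sum_{b=1}^B\cE(C_b;q^\dagger).
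$$
Also, $|\cE(C;q)-\cE(C;q^\dagger)|\le\|q-q^\dagger\|_1$ for every $C$. The conditional expectation of $\cE(C^{DA};q)$ is thus at most $L\{\cE_N(q^\dagger)+e^{-N/4}\}+2\Delta$. This bound is trivial when $\Delta>1/2$. Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

As in classical lower bounds for deconvolution \citep{fan}, the two models differ only at high frequencies. We arrange that the oracle needs frequencies only slightly above some $h$, while the models first differ at frequency $2h$.

\begin{proof}
Put
$$
\tau=\beta/8,\qquad s^2=\frac{\log M}{1+\tau},\qquad h=\lceil s^3\rceil,\qquad R=h/s .
$$
Limits are taken as $M\to\infty$. Identify $\RR^2$ with $\mathbb C$. All centers have the form $\theta=Re^{{\rm i}\alpha}$.

{\em Step 1: the models.} Let $U=e^{{\rm i}h\alpha}$ and $\zeta=e^{2\pi{\rm i}/3}$. In $G_1$, the pair $(U,Y)$ has the distribution
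$$
\begin{array}{c|cccc}
U&1&\zeta&-1&-\zeta\\ \hline
Y&1&1&2&2\\
\text{probability}&1/6&1/3&1/6&1/3
\end{array}
$$
and each probability is divided equally among the $h$ corresponding angles. Obtain $G_2$ by replacing $\alpha$ with $-\alpha$ and exchanging the labels. Both models belong to $\cG_{6h}$. In both,
\begin{equation}\label{eq:match}
\pr(Y=1)=1/2,\qquad\bE(U1_{\{Y=1\}})=-\bE(U1_{\{Y=2\}})={\rm i}\sqrt3/6 .
\end{equation}
On the subgroups of $G_1$ we also have
\begin{equation}\label{eq:sep}
1_{\{Y=1\}}=\tfrac12+\re(e^{-\pi{\rm i}/3}U).
\end{equation}
In each model, let the shift be $w=6$ where $U=1$ and $w=0$ elsewhere. It has mean $1$ and variance $5$. The two test feature distributions are identical. All test labels equal $1$ under $G_1$, and all equal $2$ under $G_2$.

{\em Step 2: attenuation of angular frequencies.} Write $X=\theta+Z=|X|e^{{\rm i}\vartheta}$. The law of $|X|$ does not depend on $\alpha$. Given $|X|$ and $\alpha$, the angle $\vartheta$ has the von Mises density
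$$
\frac1{2\pi}\sum_{l\in\mathbb Z}\kappa_{|l|}(R|X|)e^{{\rm i}l(\vartheta-\alpha)},\qquad\kappa_l=I_l/I_0,
$$
where $I_l$ now denotes the modified Bessel function. The ratio bounds of \citet{amos} state that, for $l\ge0$ and $x>0$,
$$
\exp[-{\rm arsinh}\{(l+1)/x\}]\le I_{l+1}(x)/I_l(x)\le\exp\{-{\rm arsinh}(l/x)\}.
$$
In particular, $\kappa_l$ is positive and nonincreasing in $l$.

The event $\mathcal A=\{\,||X|-R|\le R^{3/4}\}$ has $\pr(\mathcal A^c)\le\pr(|Z|>R^{3/4})\le e^{-s^3/2}$. On $\mathcal A$, we have $x=R|X|=\{1+o(1)\}R^2$. Fix $t>0$ and let $l_0=\lceil th\rceil$. Since $l_0/x\to0$, multiplying the ratio bounds gives
$$
\log\kappa_{l_0}(x)=-\{1+o(1)\}l_0^2/(2x)=-\{t^2/2+o(1)\}s^2 .
$$
The upper ratio bound also gives $\sum_{l\ge l_0}\kappa_l(x)=O(x/l_0)\kappa_{l_0}(x)$, and $x/l_0=O(s)$. Thus, uniformly on $\mathcal A$,
\begin{equation}\label{eq:bessel}
\sum_{l\ge th}\kappa_l\le e^{-\{t^2/2-o(1)\}s^2},\qquad\min_{0\le l\le th}\kappa_l\ge e^{-\{t^2/2+o(1)\}s^2}.
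\end{equation}
For a signed measure $\nu$ on the circle of centers, write $\nu_l=\int e^{-{\rm i}l\alpha}d\nu$. If $|\nu|$ has total mass at most $2$, then (\ref{eq:bessel}) implies
\begin{equation}\label{eq:low}
\|\phi*\nu\|_1\le\sum_{|l|<th}|\nu_l|+e^{-\{t^2/2-o(1)\}s^2}.
\end{equation}

{\em Step 3: proof of (b).} In both training models, the law of $\alpha$ given $Y$ is invariant under rotation by $2\pi/h$. Its Fourier coefficients therefore vanish unless $h$ divides $l$. By (\ref{eq:match}), the coefficients of the two models agree at $l=0,\pm h$. The pair $(|X|,Y)$ has the same law in both models.

Condition on this pair, within $\mathcal A$. By (\ref{eq:bessel}) with $t=1$, both densities of $\vartheta$ are uniformly $\{1+o(1)\}/(2\pi)$. By (\ref{eq:bessel}) with $t=2$, they differ uniformly by at most $e^{-\{2-o(1)\}s^2}$. The two training densities thus satisfy
$$
\int(\sqrt{p_1}-\sqrt{p_2})^2\le e^{-\{4-o(1)\}s^2}+2e^{-s^3/2}.
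$$
We have $n\le e^{(4-\beta)(1+\tau)s^2}$ and $(4-\beta)(1+\tau)<4$. Hence the total variation distance between the two laws of $\cD_{tr}$ tends to zero. The two laws of $\cD_{te}$ are equal for every $m$.

The two excess risks of any fixed classifier sum to $1$, and the two joint test densities are at $L^1$ distance $2$. The two-point bound gives maximum risks of at least $1/2-o(1)$ and $1-o(1)$, respectively.

{\em Step 4: proof of (a).} By symmetry, consider $G_1$, with an arbitrary shift. Let $\nu$ be the test law of the center, and let $\nu^y$ be its restriction to class $y$. Take $t=\tau/4$, so that $(1+t)^2<1+\tau$. With the known constants $\bar\kappa_l=\bE\kappa_{|l|}(R|X|)$, we have $\bE e^{-{\rm i}l\vartheta}=\bar\kappa_l\nu_l$. The average $\widehat\nu_l$ of $e^{-{\rm i}l\vartheta}/\bar\kappa_l$ over $M$ test points is thus unbiased for $\nu_l$. By (\ref{eq:bessel}), for $|l|\le(1+t)h$ and large $M$,
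$$
\bE|\widehat\nu_l-\nu_l|\le\bar\kappa_l^{-1}M^{-1/2}\le e^{\{(1+t)^2-1-\tau+o(1)\}s^2/2}\le e^{-c_1s^2},
$$
where $c_1>0$ depends only on $\beta$.

The oracle chooses the probability measure $\widetilde\nu$ on the known centers that minimizes $\sum_{|l|\le(1+t)h}|\widetilde\nu_l-\widehat\nu_l|$, and returns the corresponding joint density $\widetilde q$. The triangle inequality gives
$$
\bE\sum_{|l|\le(1+t)h}|\widetilde\nu_l-\nu_l|=O(he^{-c_1s^2}).
$$
By (\ref{eq:sep}), $\nu_l^y$ is a fixed linear combination of $\nu_{l-h},\nu_l,\nu_{l+h}$, with coefficients of modulus $1/2$. The same relation holds for $\widetilde\nu$. Applying (\ref{eq:low}) to $\widetilde\nu^y-\nu^y$ for $y=1,2$ gives
$$
\bE\|\widetilde q-q\|_1\le O(he^{-c_1s^2})+2e^{-\{t^2/2-o(1)\}s^2}\le M^{-c}
$$
for some $c=c(\beta)>0$, uniformly in the shift.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

The proof uses the familiar device of imitating part of a Gaussian variance by a discrete distribution with matching moments; see \citet{wu}.

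\begin{proof}
Let $U$ be a finitely supported real random variable for which the functions
$$
u^j,\quad u^je^{u-1/2}\quad(0\le j\le4A),\qquad e^{2u-1}
$$
have the same expectations as under $N(0,1)$. It exists because the mean of an integrable random vector lies in the convex hull of its range. Its distribution depends only on $A$.

Put $\tau=M^{-1/4}$. In $G_1$, the label $Y$ is uniform on $\{1,2\}$ and independent of $U$. The center is $\tau(U+Y-1,\,Y-1)$, and $\Sigma_1={\rm diag}(1,1+\tau^2)$. The smallest weight depends only on $A$. The shift $w=2e^{U-1/2}1_{\{Y=1\}}$ has mean $1$ and variance $2e-1<5$. Obtain $G_2$ and its shift by applying the reflection $(x_1,x_2)\mapsto(\tau-x_2,\tau-x_1)$ and exchanging the labels. Then $\Sigma_2={\rm diag}(1+\tau^2,1)$.

In one dimension, the Taylor remainder of $\phi(\cdot-z)$ after degree $4A$ in $z$ has $L^1$ norm $O(|z|^{4A+1})$. Up to degree $4A$, the moments of $U$ are those of $N(0,1)$ before the shift and those of $N(1,1)$ after it. Consequently, under $G_1$, the two training classes and the test features are within $O(\tau^{4A+1})$ in $L^1$ of normal laws with covariance $(1+\tau^2)I$ and respective means
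$$
(0,0),\qquad(\tau,\tau),\qquad(\tau,0).
$$
The reflection exchanges the first two means and fixes the third, so the same statement holds under $G_2$. For $n+m\le M^A=\tau^{-4A}$, the two laws of the data are therefore at total variation distance $O(\tau)$. All test labels equal $1$ under $G_1$ and $2$ under $G_2$. The two excess risks of any classifier sum to $1-o(1)$, and the lower bounds follow as in Step 3 of the preceding proof.

Finally, under any shift of $G_1$, the second coordinate of $X^{te}$ has mean $\tau\,\pr(Y^{te}=2)$ and bounded variance. Its sample mean estimates the class proportions with expected error $O(\tau^{-1}M^{-1/2})$. Every kernel is within $O(\tau)$ of $N(0,\Sigma_1)$ in $L^1$. The product of this normal density with the estimated class proportions thus has risk $O(\tau^{-1}M^{-1/2}+\tau)=O(M^{-1/4})$. The same holds for $G_2$ by symmetry.
\end{proof}

\end{document}
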